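# Log Barrier Walks for Safe Global Non-convex Black-box Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimization of a smooth non-convex function under unknown smooth non-convex constraints. Only noisy values are observed, and every measurement must be taken at a feasible point. We give a safe random walk on a log barrier that solves this problem without a constraint qualification. Its cost is polynomial in the dimension and linear in the *escape constant* $\mathsf C$, the time scale on which a Langevin diffusion with exact gradients and known constraints finds a solution. We also prove a matching lower bound. In every fixed dimension $d\ge12$, with accuracy, safety margin and temperature of order $\varepsilon$, the minimax number of measurements is $\tilde\Theta(\mathsf C/\varepsilon^{7})$ with noise and $\tilde\Theta(\mathsf C/\varepsilon^{3})$ without. On our hard instances, an algorithm allowed to violate the constraints needs only $\tilde O(1/\varepsilon^2)$ noisy measurements.

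## 1 INTRODUCTION

When a machine, a controller or a treatment is tuned by experiment, the cost and the constraints are revealed by the same noisy trials, and no trial may violate the constraints. This is the *safe learning* problem. For general non-convex problems, one currently has to choose between two kinds of safe method. Log barrier methods scale with the dimension, but stop at a stationary point, whose cost may be poor. Bayesian methods search globally, but scale badly with the dimension. We ask when a safe global search is possible at polynomial cost, and what that cost is.

**Related work.** Usmanova, Krause and Kamgarpour (2019), building on Hinder and Ye (2018), introduced safe log barrier descent with zero-th order feedback. It reaches an $\varepsilon$-approximate scaled KKT point in $O(\varepsilon^{-3})$ steps, and uses $\tilde O(d^3\varepsilon^{-7})$ noisy measurements when there is one regular constraint. Usmanova et al. (2024) obtain $\tilde O(d^2\varepsilon^{-7})$ for several constraints under a Mangasarian–Fromovitz condition. Usmanova and Levy (2025) obtain $\tilde O(\varepsilon^{-6})$ for one constraint with stochastic gradients. Fereydounian et al. (2020) treat polytopes, and Guo et al. (2023) treat exact values. In the non-convex case all these guarantees are local. Lower bounds for safe exploration are known in bandit models (Wang et al., 2021), but we know of none that matches an algorithm for smooth non-convex problems.

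SafeOpt and its variants (Sui et al., 2015; Berkenkamp et al., 2016) compete with the best point that can be reached with a safety margin. They require a kernel model, and their cost can be exponential in $d$.

Outside safe learning, global guarantees are commonly expressed through the spectral gap or hitting time of a Langevin diffusion (Raginsky et al., 2017; Zhang et al., 2017; A. Chen et al., 2024). Zero-th order versions without constraints appear in Naldi et al. (2026) and F. Chen et al. (2026). Sato et al. (2022) handle a known smooth non-convex domain with exact gradients, at a cost cubic in the inverse gap. Vempala and Wibisono (2026) sample non-convex sets from a warm start, using exact membership queries that may fall outside the set. None of these methods is safe under unknown constraints.

**Our Contributions.**

1. We give a safe algorithm that starts from one strictly feasible point and finds a global solution. Its cost is linear in $\mathsf C$, polynomial in $d$, and polylogarithmic in the number of constraints and in the Lipschitz constant (Theorem 1).
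2. We show that its joint dependence on $\mathsf C$, smoothness, noise, initial gap, margin and temperature is optimal up to logarithms (Theorem 2). In particular, the exponents 3 and 7, which Usmanova et al. (2019) obtained as upper bounds for stationary points, are the exact exponents of the global problem.
3. We show that a constraint qualification with fixed constants lowers the exponent from 7 to at most 4 (Theorem 3).

| | Reflected Langevin | SafeOpt | Log barrier descent | **This paper** |
|---|---|---|---|---|
| Constraints | known | unknown, kernel model | unknown, with qualification | unknown, no qualification |
| Feedback | exact gradients | noisy values | noisy values | noisy values |
| Optimality criterion | global | global, with margin | KKT point | global, with margin |
| Cost | cubic in inverse gap | can be exponential in $d$ | $\tilde O(d^2/\varepsilon^7)$ | $\tilde O(\mathrm{poly}(d)\,\mathsf C/\varepsilon^7)$, tight in $\mathsf C$ and $\varepsilon$ |

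*Table 1: Guarantees for smooth non-convex constrained problems.*

## 2 PROBLEM STATEMENT

**Notations and definitions.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed ball. A function is $M$-smooth if its gradient is $M$-Lipschitz. The symbol $\tilde O$ hides absolute constants and powers of logarithms of the parameters. For $F=(F^0,\dots,F^m)$, the *slack* is $s(F)=\min_{1\le i\le m}(-F^i)$.

**Problem formulation.** For an unknown map $f=(f^0,\dots,f^m)$, consider
$$\min_{x\in\mathbb R^d} f^0(x)\quad\text{subject to}\quad f^i(x)\le0,\quad i=1,\dots,m .$$
We abbreviate $s(x)=s(f(x))$. Let $D$ be the connected component of the feasible set that contains the starting point $x_0$. The *tightened sets* are $D_a=\{x\in D: s(x)\ge a\}$.

**Assumption 1.** Each $f^i$ is $M$-smooth and $L$-Lipschitz on $\mathbb R^d$. Moreover, $D\subset\mathbb B(x_0,R)$ and $f^0(x_0)-\min_Df^0\le\Delta$. These bounds are known.

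**Assumption 2.** We have $s(x_0)\ge\alpha$ for a known margin $\alpha>0$.

**Oracle information.** A measurement at $x$ returns $f(x)+\xi$. Given the past, the law of $\xi$ depends only on $x$. This law is unknown, and its coordinates are zero-mean and $\sigma$-sub-Gaussian for a known $\sigma$. As in Usmanova et al. (2019), we call the oracle EZO when $\sigma=0$ and SZO otherwise. A run is *safe* if all its measurements are taken at feasible points.

**Optimality criterion.** Let $f^*_\alpha=\min_{D_\alpha}f^0$. A feasible point $\hat x$ is *$(\alpha,\varepsilon)$-optimal* if $f^0(\hat x)\le f^*_\alpha+\varepsilon$. This is the continuous analogue of the SafeOpt benchmark.

Some measure of difficulty is needed, because global optimization takes exponentially many measurements in the worst case. Fix a temperature $0<\eta\le\min\{\alpha,\varepsilon\}$, and let $A=\{x\in D:f^0(x)\le f^*_\alpha+\varepsilon/2\}$. The *escape constant* $\mathsf C$ is the smallest number such that
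$$\int_{D_a}g^2e^{-f^0/\eta}\,dx\le \mathsf C\int_{D_a}\|\nabla g\|^2e^{-f^0/\eta}\,dx \tag{1}$$
for all $a\in[\alpha/3,\alpha]$ and all $g\in C^1(\mathbb R^d)$ that vanish on $A\cap D_a$.

For a regular set $D_a$, the best constant in (1) is the inverse of the rate at which the reflected Langevin diffusion is absorbed in $A$. It is at most the Poincaré constant of the Gibbs distribution on $D_a$ divided by the Gibbs probability of $A$. It can be much smaller, for example when there are several separated global minima. Section 6 bounds it for some non-convex classes.

Our rates involve two dimensionless numbers,
$$X=\Delta/\eta,\qquad Y=\mathsf CM/\alpha .$$

## 3 PRELIMINARIES

### 3.1 Log barrier and its Gibbs weight

We use a barrier that involves only the worst constraint and acts only inside the margin:
$$B(x)=f^0(x)-\eta k\ln\min\{1,s(x)/\alpha\}.$$
Thus $e^{-B(x)/\eta}=\omega(f(x))$, where
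$$\omega(F)=e^{-F^0/\eta}\min\{1,s(F)/\alpha\}^k .$$

Let $\pi$ be the unnormalized measure with density $\omega(f(x))$ on $D_{\alpha/3}$. On that set,
$$\min\{1,s(x)/\alpha\}^k=3^{-k}+\int_{\alpha/3}^{\alpha}\mathbf 1\{s(x)\ge a\}\,d(a/\alpha)^k .$$
So $\pi$ is a positive mixture of the measures in (1). It follows that
$$\int g^2\,d\pi\le\mathsf C\int\|\nabla g\|^2d\pi\qquad\text{whenever } g=0 \text{ on } A':=A\cap D_{\alpha/3}. \tag{2}$$
The upper bounds use $\mathsf C$ only through (2).

For $k\ge1$, put $\tau=\frac1{40}\min\{\eta,\alpha/k\}$. Suppose $\|F-F'\|_\infty\le\tau$ and both vectors have slack at least $\alpha/10$. Then $|\ln\omega(F)-\ln\omega(F')|\le\tau/\eta+10k\tau/\alpha\le11/40$, and hence
$$\tfrac34\le\omega(F)/\omega(F')\le\tfrac43 . \tag{3}$$

**Idea of our algorithm.** We sample from the barrier's Gibbs weight. Each step draws a nearby center and resamples the point around it, as in the proximal sampler (Lee et al., 2021; Y. Chen et al., 2022). Three further ingredients make this work with unknown constraints.

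- An affine model of $f$ is learned from feasible measurements on the whole usable part of a small ball, however thin that part is.
- Fresh measurements enter the acceptance test in such a way that the model cancels. The walk is then exactly reversible despite the noise, in the spirit of pseudo-marginal methods (Andrieu and Roberts, 2009).
- The exponent $k$ is so large that no gain in the objective can pay for losing most of the margin. This replaces a constraint qualification.

### 3.2 Zero-th order local model

A *batch* at $y$ consists of $n$ measurements there, with mean $\hat f(y)$. It is *accurate* if $\|\hat f(y)-f(y)\|_\infty\le\tau/(20d)$. Let $r=\sqrt{\tau/(40dM)}$. The following procedure adapts the barycentric spanner of Awerbuch and Kleinberg (2004) to a set that is discovered along the way.

**Procedure Model$(x)$.**

1. Set $v_j=\min\{r,\alpha/(5L)\}\,e_j$ for $j=1,\dots,d$. Take a batch at $x$ and at each $x+v_j$.
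2. Let $\ell=(\ell^0,\dots,\ell^m)$ be the affine map that interpolates these $d+1$ means. Set
$$P=\{y\in\mathbb B(x,2r):s(\ell(y))\ge\alpha/8\},\qquad Q=\Big\{x+\sum\nolimits_ja_jv_j:\ \max\nolimits_j|a_j|\le2\Big\}.$$
3. If $P$ contains a point $y=x+\sum_j a_jv_j$ of $\partial Q$, choose $j$ with $|a_j|=2$. Replace $v_j$ by $y-x$, take a batch at $y$, and go to Step 2. Otherwise return $(\ell,P)$.

**Lemma 1.** *Model$(x)$ takes at most $n_1=d+1+d\log_2(2+10rL/\alpha)$ batches. If $x\in D_{\alpha/5}$ and the batches are accurate, then they are all taken at feasible points, and:*

*(a) $P\subset D$, and $\|\ell-f\|_\infty\le2\tau/5$ on $P$;*

*(b) $P$ contains every $y\in\mathbb B(x,2r)$ with $s(y)\ge\alpha/5$.*

The proof is in Appendix A.

## 4 ALGORITHM

Given a number of steps $T$ and a confidence level $\delta\in(0,1)$, set
$$W=\frac\Delta\eta+d\ln\frac{3LR}\eta,\qquad k=2W+2\ln\frac{20T}\delta,\qquad p=\Big\lceil7d+5\ln\frac{20T}\delta\Big\rceil,$$
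$$n=1+\Big\lceil\frac{800d^2\sigma^2}{\tau^2}\ln\frac{8(m+1)T(n_1+p)}\delta\Big\rceil .$$
Let $\phi$ be the probability density proportional to $(1-\|u\|^2/r^2)_+^p$. One algorithm serves both oracles.

**Algorithm 1: Log Barrier Walk (LBW).**

1. Draw $x_1$ uniformly from $\mathbb B(x_0,\eta/(3L))$.
2. For $t=1,\dots,T$:
   - Set $(\ell_t,P_t)=\text{Model}(x_t)$, and let $\hat x_t$ minimize $\ell^0_t$ on $P_t$.
   - Draw a center $c_t$ with density $\phi(\cdot-x_t)$.
   - Make up to $p$ independent trials. In each, draw $y$ with density proportional to $\phi(y-c_t)\,\omega(\ell_t(y))$ on $P_t$, take a fresh batch at $y$, and accept $y$ with probability
$$\frac34\,\frac{\omega(\hat f(y))}{\omega(\ell_t(y))}\,\mathbf 1\{s(\hat f(y))\ge\alpha/4\}. \tag{4}$$
   - Let $x_{t+1}$ be the first accepted point, or $x_t$ if there is none.
3. Return the $\hat x_t$ with the smallest $\ell^0_t(\hat x_t)$.

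If inaccurate batches make a step undefined, the algorithm stops. It takes at most $N=T(n_1+p)n$ measurements. Between measurements it only solves explicit convex programs and samples explicit log-concave densities.

## 5 SAFETY AND CONVERGENCE

### 5.1 Safety of LBW

Define the *conditioned run* by conditioning the noise of each batch on that batch being accurate. The conditioned law still depends only on the measured point.

**Lemma 2.** *The conditioned run is safe and returns a feasible point. It can be coupled with the actual run so that the two agree with probability at least $1-\delta/4$.*

*Proof.* By the sub-Gaussian tail bound, each batch is inaccurate with probability at most $\delta/(4T(n_1+p))$. This gives the coupling.

We have $x_1\in D_{2\alpha/3}$. Suppose $x_t\in D_{\alpha/5}$. By Lemma 1, the measurements of step $t$ and the point $\hat x_t$ are feasible. An accepted point lies in $P_t\subset D$ and has slack at least $\alpha/4-\tau\ge\alpha/5$. The claim follows by induction. ∎

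Safety therefore does not depend on $\mathsf C$.

### 5.2 Convergence of LBW

Let $\mu$ be the measure on $D$ with density
$$w(y)=\mathbb E\big[\omega(\hat f(y))\,\mathbf 1\{s(\hat f(y))\ge\alpha/4\}\big],$$
where the expectation is over a conditioned batch. By (3),
$$w=0\text{ outside }D_{\alpha/5},\qquad w\le\tfrac43\omega(f)\text{ on }D,\qquad w\ge\tfrac34\omega(f)\text{ on }D_{\alpha/3}. \tag{5}$$
For a center $c$, define
$$Z(c)=\int\phi(y-c)\,\mu(dy),\qquad Z_-(c)=\int_{D\setminus D_{\alpha/3}}\phi(y-c)\,\omega(f(y))\,dy,$$
and $\chi(c)=\min\{1,Z_-(c)/Z(c)\}$. Thus $\chi$ measures how much of the local weight lies near the boundary. The *ideal run* is the conditioned run with no limit on the number of trials.

**Lemma 3.** *In the ideal run, given $c_t$ and the past, $x_{t+1}$ has law $\phi(y-c_t)\mu(dy)/Z(c_t)$. It lies outside $D_{\alpha/3}$ with probability at most $\frac43\chi(c_t)$. If $\chi(c_t)<1$, each trial is accepted with probability at least $1/5$.*

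**Lemma 4.** *In the ideal run, $\mathbb E\chi(c_t)\le\delta/(10T)$ for every $t$.*

**Lemma 5.** *Let $U=\{y\in D_{\alpha/3}:\operatorname{dist}(y,A')>2r\}$ and $\Gamma=4(1+120\,pd\,\mathsf CM/\tau)$. In the ideal run,*
$$\mathbb P\{x_1,\dots,x_T\in U\}\le3e^W(3/2)^ke^{-(T-1)/\Gamma}.$$

Lemmas 3 and 4 are proved in Appendix B, and Lemma 5 in Appendix C.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T\ge1+\Gamma(W+2k)$. With probability at least $1-\delta$, LBW is safe and returns an $(\alpha,\varepsilon)$-optimal point. If $\max\{\alpha,d\eta\}\le\Delta$, the least such $T$ gives*
$$N=\tilde O\Big(dX\,\big(1+d^2XY\big)\Big(1+\frac{d^2X^2\sigma^2}{\alpha^2}\Big)\Big). \tag{6}$$
*The product of the non-constant terms is $d^5\,\mathsf CM\Delta^4\sigma^2/(\eta^4\alpha^3)$.*

*Proof.* We exclude four events, each of probability at most $\delta/4$.

1. The actual and conditioned runs differ. This is Lemma 2.
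2. In the ideal run, some $\chi(c_t)=1$ or some $x_t\notin D_{\alpha/3}$. By Lemmas 3 and 4, this has probability at most $(1+\frac43)\delta/10$.
3. In the ideal run, some step with $\chi(c_t)<1$ needs more than $p$ trials. This has probability at most $T(4/5)^p$.
4. The ideal run stays in $U$ up to time $T$. This is Lemma 5, using $k\ge\ln(20T/\delta)$.

Outside these events the three runs agree, and some $x_t$ is within $2r$ of a point $y\in A'$. By Lemma 1(b), $y\in P_t$. Applying Lemma 1(a) twice shows that the output has value at most $f^0(y)+4\tau/5\le f^*_\alpha+\varepsilon$.

The required lower bound on $T$ depends on $T$ only through logarithms. If $\max\{\alpha,d\eta\}\le\Delta$, then $W,k=\tilde O(X)$, $\tau=\alpha/(40k)$ and $n_1,p=\tilde O(d)$. Substituting gives (6). ∎

### 5.3 Optimality of the rate

**Theorem 2.** *For each $d\ge6$ there is a constant $c_d$ with the following property. Let $\eta\le\alpha\le\Delta$ and $\eta\le\varepsilon\le\Delta/10$. Put $b=\lfloor d/2\rfloor-1$ and $\lambda=\ln(e+XY)$, and suppose that*
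$$X\ge c_d\lambda^2,\qquad Y\ge c_d\lambda^2X^{3/(b-1)} .$$
*Then there is a family of problems that satisfy Assumptions 1 and 2 and have escape constant at most $\mathsf C$, with $m=2d-1$, $L\le c_d\sqrt{M\Delta}$, $R\le c_d(X+\sqrt Y)\sqrt{\alpha/M}$ and noise $\mathcal N(0,\sigma^2I)$, such that:*

*(a) Suppose that on every member an algorithm is, with probability at least $9/10$, safe and returns an $(\alpha,\varepsilon)$-optimal point. Then on some member its expected number of measurements is at least*
$$\frac1{c_d\lambda^6}\,X^2Y\Big(1+\frac{X^2\sigma^2}{\alpha^2}\Big).$$

*(b) An algorithm allowed infeasible measurements solves every member, with probability at least $9/10$, using $\tilde O(1+\sigma^2/\alpha^2)$ measurements.*

The proof is in Appendix D. Comparing with (6) gives the minimax rate.

**Corollary 1.** *Fix $d\ge12$, $m\ge2d-1$, $M$, $\Delta$, $\mathsf C$, $\sigma$, $L\ge c_d\sqrt{M\Delta}$ and the ratio $\eta/\varepsilon\le1$. Let $\alpha=\varepsilon\to0$ and $R=1/\varepsilon$. Over problems with escape constant at most $\mathsf C$, the minimax number of measurements for safe global optimization is*
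$$\tilde\Theta\Big(\frac{\mathsf CM\Delta^2}{\varepsilon^3}\Big)\ \text{ for EZO},\qquad \tilde\Theta\Big(\frac{\mathsf CM\Delta^4\sigma^2}{\varepsilon^7}\Big)\ \text{ for SZO},$$
*with constants that depend on $d$ and $\eta/\varepsilon$.*

*Proof.* Both $X$ and $Y$ are of order $1/\varepsilon$, and $3/(b-1)\le3/4$. So Theorem 2 applies for small $\varepsilon$, and it matches (6). ∎

The rate improves under the constraint qualification of Usmanova et al. (2024).

**Assumption 3.** There are $\rho,\kappa>0$ such that each $x\in D$ has a unit vector $v$ with $\langle v,\nabla f^i(x)\rangle\ge\kappa$ for all $i\ge1$ with $f^i(x)\ge-\rho$.

**Theorem 3.** *Let Assumptions 1–3 hold. Run LBW with $k=16L\alpha/(\kappa\eta)+\ln(500T/\delta)$ and $T\ge1+\Gamma(W+2k)$, and suppose that*
$$8p\alpha/\kappa\le r\le\min\{\rho/L,\ \kappa/(16M)\}. \tag{7}$$
*With probability at least $1-\delta$, LBW is safe and returns an $(\alpha,\varepsilon)$-optimal point. Moreover, $f^*_\alpha\le\min_Df^0+16L\alpha/\kappa$. In the limit of Corollary 1, with $\rho$ and $\kappa$ fixed, (7) holds for small $\varepsilon$ and $N=\tilde O(\mathsf C/\varepsilon^4)$.*

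The proof is in Appendix E.

**Discussion.** The three factors in (6) have separate meanings. The walk must descend $X$ levels of height $\eta$. It can afford to lose only about $\alpha/X$ of its margin per level, so it must resolve the constraints to that precision. Searching one level at this resolution takes about $XY$ probes, and each probe takes about $X^2\sigma^2/\alpha^2$ measurements. Theorem 2 shows that all three costs can be forced at once.

The escape constant can be exponentially large, and Theorem 2 shows that the cost is then large for every safe method in the worst case. We do not claim that the power of $d$ in (6), or the exponent in Theorem 3, is optimal. Our lower bound concerns global solutions and says nothing about KKT points.

## 6 EXAMPLES

The following standard Lyapunov argument bounds $\mathsf C$.

**Proposition 1.** *Let $v$ be a $C^1$ vector field whose forward flow maps $D_a$ into itself for each $a\in[\alpha/3,\alpha]$. Suppose that $\|v\|\le v_0$ and $\operatorname{div}v\ge-b_0$ on $D$. Let $h$ be a $C^1$ function with $|f^0-h|\le\eta$ on $D$ and $\langle\nabla h,v\rangle\le-\gamma_0<0$ on $D\setminus A$. If $2b_0\eta\le\gamma_0$, then $\mathsf C\le(4e\,v_0\eta/\gamma_0)^2$.*

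The proof is in Appendix F.

For a first example, take $\alpha=\varepsilon$ and $\eta=\varepsilon/(8d)$. Let $|f^0-h|\le\eta$, and let $x^*$ minimize $h$ on $D_\alpha$. Suppose that the sets $D_a$ are star-shaped about $x^*$ and that $\langle\nabla h(x),x-x^*\rangle\ge h(x)-h(x^*)$ on $D$. Outside $A$ we have $h(x)-h(x^*)\ge\varepsilon/2-2\eta\ge\varepsilon/4$. The field $v=x^*-x$ then gives $\mathsf C\le(4eR/d)^2$, so LBW has polynomial cost.

The cost remains polynomial if these conditions hold only after an unknown change of variables. It suffices that the change is a $C^2$ diffeomorphism whose first two derivatives and inverse Jacobian are polynomially bounded. One pulls back $v$ and lowers $\eta$ by a polynomial factor.

Local guarantees say little about this class. The objective $f^0=h+\frac\eta d\sum_j\cos(\nu x_j)$ belongs to it. When $\nu\eta/d>\sup\|\nabla h\|$, this function has a local minimum in every period cell $\frac{2\pi}{\nu}(\mathbf n+[0,1]^d)$, $\mathbf n\in\mathbb Z^d$, contained in $D$. Perturbations of this size were studied for convex objectives, without safety, by Belloni et al. (2015).

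## 7 CONCLUSION

A log barrier can keep a global search safe using noisy values alone, at a cost polynomial in the dimension and linear in the escape constant. In fixed dimension this cost is optimal up to logarithms, in the range of parameters of Theorem 2. The optimal dependence on the dimension remains open.

## Appendix A. Proof of Lemma 1

Each replacement doubles $|\det(v_1,\dots,v_d)|$. This determinant starts at $\min\{r,\alpha/(5L)\}^d$ and never exceeds $(2r)^d$. This gives the bound $n_1$.

Put $\tau_0=\tau/(20d)$, and let $\bar\ell$ be the first-order Taylor expansion of $f$ at $x$. On $\mathbb B(x,2r)$ we have $\|f-\bar\ell\|_\infty\le2Mr^2=\tau_0$. The affine map $\ell-\bar\ell$ therefore has norm at most $\tau_0$ at $x$ and at most $2\tau_0$ at each $x+v_j$. So at every stage, on $Q\cap\mathbb B(x,2r)$,
$$\|\ell-\bar\ell\|_\infty\le(1+6d)\tau_0\le7\tau/20,\qquad\|\ell-f\|_\infty\le2\tau/5. \tag{8}$$

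The initial points are feasible by the Lipschitz bound. Later points lie in $P\cap Q$, where (8) and $\tau\le\alpha/40$ give slack at least $\alpha/10$.

At termination, $P$ is convex, contains $x$, and misses $\partial Q$. Hence $P\subset Q$. So $P$ is a connected feasible set that contains $x$, and (a) follows from (8).

For (b), each $\bar\ell^i$ with $i\ge1$ is at most $-\alpha/5+\tau_0$ at $x$ and at $y$, and hence on the segment $[x,y]$. By (8), the part of this segment in $Q$ lies in $P$. The segment therefore misses $\partial Q$, so $y\in Q$ and then $y\in P$. ∎

## Appendix B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* On $P_t$, the vectors $f$, $\hat f$ and $\ell_t$ are within $\tau$ of each other, and their slacks are at least $\alpha/10$. By (3), the expression (4) is at most one.

Let $Z'=\int_{P_t}\phi(y-c_t)\,\omega(\ell_t(y))\,dy$. The sub-probability density of proposing and accepting $y$ is
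$$\frac3{4Z'}\,\phi(y-c_t)\,w(y)\,\mathbf 1_{P_t}(y).$$
If $\phi(y-c_t)w(y)>0$, then $\|y-x_t\|\le2r$ and $s(y)\ge\alpha/5$. By Lemma 1(b), the indicator can be dropped. This gives the stated law whenever $Z(c_t)>0$, and (5) gives the second claim.

By (3) and (5), $Z'\le\frac43\big(\frac43Z(c_t)+Z_-(c_t)\big)$. If $\chi(c_t)<1$, the acceptance probability $3Z(c_t)/(4Z')$ is thus at least $27/112>1/5$.

It remains to show that $Z(c_t)>0$ almost surely. The two draws of a step are the two conditional laws of the measure $\phi(y-c)\,\mu(dy)\,dc$, so a step preserves $\mu$. Let $H$ be the supremum of the density of $x_1$ with respect to $\mu$. By induction, the law of $x_t$ is at most $H\mu$, and the density of $c_t$ is at most $HZ$.

On the initial ball, $s\ge2\alpha/3$ and $f^0\le f^0(x_0)+\eta/3$. So (5) and Assumption 1 give
$$H\int_De^{-f^0/\eta}\le\tfrac43e^{1/3}(3/2)^ke^{\Delta/\eta}(3LR/\eta)^d\le2(3/2)^ke^W. \tag{9}$$
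In particular $H$ is finite, which completes the proof. ∎

*Proof of Lemma 4.* Since $c_t$ has density at most $HZ$, (9) gives
$$\mathbb E\chi(c_t)\le H\int Z_-(c)\,dc\le3^{-k}H\int_De^{-f^0/\eta}\le2e^W2^{-k}\le\frac\delta{10T}.\qquad∎$$

## Appendix C. Proof of Lemma 5

If $u$ has density $\phi$, then $V=\|u\|^2/r^2$ has the Beta$(d/2,p+1)$ law. For every unit vector $v$, rotation invariance gives
$$I:=\int\frac{\langle\nabla\phi,v\rangle^2}\phi=\frac{4p^2}{dr^2}\,\mathbb E\frac V{(1-V)^2}=\frac{2p(p+d/2)}{(p-1)r^2}\le\frac{3p}{r^2}=\frac{120\,pdM}\tau .$$

Let $g$ be bounded and measurable. Put
$$G(c)=\frac1{Z(c)}\int g(y)\phi(y-c)\,\mu(dy),$$
with $G=0$ where $Z=0$. By Lemma 3, the transition operator of the ideal run is $Kg=\phi*G$. It is self-adjoint on $L^2(\mu)$, and $\langle g,Kg\rangle_\mu=\int G^2Z\ge0$. Define
$$\mathcal E(y)=\int\phi(y-c)\,(G(c)-g(y))^2\,dc .$$
Expanding the square gives $\int\mathcal E\,d\mu=\langle g,g-Kg\rangle_\mu$.

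The function $Kg$ is $C^1$ on $\mathbb R^d$. Since $\int\nabla\phi=0$,
$$\nabla Kg(y)=\int\nabla\phi(y-c)\,(G(c)-g(y))\,dc .$$
By the Cauchy–Schwarz inequality, $\|\nabla Kg\|^2\le I\mathcal E$ and $(Kg-g)^2\le\mathcal E$ pointwise.

Now let $g$ vanish outside $U$. Then $G=0$ within distance $r$ of $A'$, so $Kg=0$ on $A'$. By (5), and by (2) applied to $Kg$,
$$\|g\|_\mu^2\le\tfrac43\|g\|_\pi^2\le\tfrac83\big(\|g-Kg\|_\pi^2+\mathsf C\|\nabla Kg\|_\pi^2\big)\le\tfrac{32}9(1+\mathsf CI)\int\mathcal E\,d\mu\le\Gamma\,\langle g,g-Kg\rangle_\mu .$$
So the positive semidefinite operator $K_U=\mathbf 1_UK\mathbf 1_U$ has norm at most $1-1/\Gamma$. Therefore
$$\mathbb P\{x_1,\dots,x_T\in U\}\le H\langle\mathbf 1_U,K_U^{T-1}\mathbf 1_U\rangle_\mu\le H\mu(D)\,e^{-(T-1)/\Gamma}.$$
Finally, (5) and (9) give $H\mu(D)\le3e^W(3/2)^k$. ∎

## Appendix D. Proof of Theorem 2

The feasible set is a building whose floors are joined by hidden trapdoors. As in the chain constructions of Carmon et al. (2020), the stages must be passed in order. Here the order is enforced by safety, because any floor might be the last. Each door is too small to find by direct search, but a faint hint in the constraints leads to it. The objective presses the diffusion against these constraints, so the diffusion feels the hint strongly. An algorithm has to read it through the noise.

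Throughout this appendix, $\lesssim$ hides constants that depend only on $d$. We take $d=2b+2$. For odd $d$, add a dummy coordinate confined to $[-2,2]$ by two linear constraints, which affects none of the arguments.

### D.1 The instances

We construct $M_0$-smooth instances with margin 1, where $M_0$ depends only on $d$. Multiplying values by $\alpha$ and lengths by $\sqrt{M_0\alpha/M}$ gives the general case. We may thus assume $\eta\le\alpha=1\le\Delta$, and we need an escape constant of at most $Y/M_0$. Set
$$\gamma^2=\frac{10}X,\qquad\varrho^2=\gamma^2\lambda,\qquad\beta=c_1\lambda,\qquad\Lambda^2=\frac Y{c_2\lambda^2},\qquad J=\Big\lfloor\frac X{20\beta}\Big\rfloor .$$
The constants $c_1,c_2\ge1$ depend only on $d$ and are chosen below. Taking $c_d$ large afterwards ensures
$$\gamma\le1,\quad\sqrt b\,\varrho\le1,\quad\Lambda\ge10,\quad J\ge100,\quad\Lambda^2/\varrho^2\le e^\lambda,\quad\Lambda^{-2b}\le\varrho^6/\Lambda^2. \tag{10}$$

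Write $x=(u,z,y)$, where $u=(u^1,\dots,u^b)\in(\mathbb R^2)^b$ and $z,y\in\mathbb R$. An instance $\mathcal I_{J'}$ has $J'$ floors, $1\le J'\le J$, and door centers $u_1,\dots,u_{J'-1}\in[-\Lambda/2,\Lambda/2]^{2b}$. Its walls are
$$S=\{z\le0\}\cup\{z\ge10J'\}\cup\bigcup_{1\le j<J'}\{z=10j,\ \|u-u_j\|\ge4\}.$$
Fix three smooth functions:

- $\vartheta$ is nonincreasing on $[0,\infty)$, equals $1-t$ on $[1/2,2]$, and is constant on $[0,1/4]$ and on $[3,\infty)$;
- $\psi:[0,\infty)\to[0,1]$ is nonincreasing, equals 1 on $[0,1]$, and vanishes on $[2,\infty)$;
- $\zeta:\mathbb R\to[0,1]$ equals 1 on $[-3,0]$ and vanishes outside $(-4,1)$.

The hint is
$$\Phi(u,z)=\lambda\sum_{1\le j<J'}\zeta(z-10j)\sum_{i=1}^b\ \prod_{l\le i}\psi\big(\|u^l-u^l_j\|/\varrho\big).$$
Put $\Psi=\Phi+\beta z$ and $y'=y-\gamma\Phi$. Choose $c_1$ so large that $\Phi\le\beta$, $\partial_z\Psi\ge\beta/2$ and $\beta\ge8\cdot33^b$. Define
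$$f^0=-\eta\Big(\frac y\gamma+\beta z\Big)=-\eta\Big(\frac{y'}\gamma+\Psi\Big),$$
$$f^1=\vartheta\big(\operatorname{dist}((u,z),S)\big),\qquad f^2=\gamma y'-1,\qquad f^3=-\gamma y'-2 .$$
Add $4b$ linear constraints of unit slope that confine $u$ to $[-\Lambda,\Lambda]^{2b}$. The starting point is $x_0=(0,5,0)$, and $s(x_0)=1$.

*Smoothness.* The squared distance to the $j$th plate is $(z-10j)^2+(4-\|u-u_j\|)_+^2$. Where $f^1$ is not locally constant, the distance to $S$ lies in $[1/4,3]$ and is attained on a single wall. If that wall is plate $j$, then $\|u-u_j\|\ge1$. So $f^1$ has a bounded, Lipschitz gradient. Since $\gamma^2\lambda=\varrho^2$, the first two derivatives of $\gamma^2\Phi$ are $\lesssim1$. The objective is linear, with slope $\lesssim\eta\sqrt X\le\sqrt\Delta$. This gives $M_0$ and the bound on $L$.

*Geometry.* The feasible set is connected. For $a\in[0,1]$, in the coordinates $(u,z,y')$,
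$$D_a=\Omega_a\times\Big[-\frac{2-a}\gamma,\frac{1-a}\gamma\Big],\qquad\Omega_a=\{\|u\|_\infty\le\Lambda-a,\ \operatorname{dist}((u,z),S)\ge1+a\}.$$
This gives the bound on $R$. The function $\Psi$ increases in $z$, and $\Phi=0$ for $z\ge10J'-9$. Hence
$$f^0(x_0)-\min_Df^0\le\eta(X/10+10\beta J)\le\Delta,\qquad f^*_1=-\eta\beta(10J'-2).$$
Since $\varepsilon\ge\eta$, the set $A$ contains every feasible point with $z\ge10J'-2$ and $y'\ge-\gamma/2$.

### D.2 The escape constant

We use two Hardy-type inequalities. First, if $h'\ge\theta>0$ on $[t_0,t_1]$, then
$$\int_{t_0}^{t_1}g^2e^h\le\frac2\theta\,g(t_1)^2e^{h(t_1)}+\frac4{\theta^2}\int_{t_0}^{t_1}g'^2e^h. \tag{11}$$
Indeed, integration by parts gives $\theta\int g^2e^h\le g(t_1)^2e^{h(t_1)}+2\int|gg'|e^h$, and $2|gg'|\le\frac\theta2g^2+\frac2\theta g'^2$.

Second, let $\varpi>0$ be nonincreasing, equal to $\varpi_0$ on $[0,\varrho]$, and at most $e^{-\lambda}\varpi_0$ beyond $2\varrho$. For $t_1\le3\Lambda$,
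$$\int_0^{t_1}g^2\varpi\,t\,dt\le33\int_0^{\min\{\varrho,t_1\}}g^2\varpi\,t\,dt+27\Lambda^2\lambda\int_0^{t_1}g'^2\varpi\,t\,dt. \tag{12}$$
This is trivial if $t_1\le\varrho$. Otherwise take $\varrho/2\le t'\le\varrho\le t\le t_1$. The Cauchy–Schwarz inequality and the monotonicity of $\varpi$ give
$$g(t)^2\varpi(t)\le2g(t')^2\varpi(t)+2\ln(6\Lambda/\varrho)\int_0^{t_1}g'(\theta)^2\varpi(\theta)\,\theta\,d\theta .$$
By (10), $\int_\varrho^{t_1}\varpi\,t\,dt\le6\varrho^2\varpi_0$ and $\ln(6\Lambda/\varrho)\le3\lambda$. Integrate against $t\,dt$, and average over $t'$ with weight $t'$, whose total mass is $3\varrho^2/8$. This proves (12).

Fix $a\in[1/3,1]$, and let $g(u,z)$ vanish on $\Omega_a\cap\{z\ge10J'-2\}$. For $E\subset\Omega_a$, write $\mathcal M(E)=\int_Eg^2e^\Psi$ and $\mathcal D(E)=\int_E\|\nabla g\|^2e^\Psi$. Split $\Omega_a$ into the parts
$$V_j=\{10j-10\le z<10j-3\},\qquad E_j=\{10j-3\le z<10j\},\qquad 1\le j\le J'.$$
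For $j<J'$, let $O_j$ be the part of $E_j$ where $\|u^i-u_j^i\|\le\varrho$ for all $i$.

*Horizontal moves.* Let $j<J'$. At fixed $z$, the section of $E_j$ is either the whole cube or a ball centered at $u_j$. Its slices in the variable $u^i$ are therefore star-shaped about $u^i_j$. If $\|u^l-u^l_j\|\le\varrho$ for all $l<i$, then $e^\Psi$ satisfies the hypotheses of (12) along each ray from $u_j^i$. Applying (12) in polar coordinates for $i=1,\dots,b$ in turn gives
$$\mathcal M(E_j)\le33^b\mathcal M(O_j)+33^b\Lambda^2\lambda\,\mathcal D(E_j).$$

*Vertical moves.* From any point of $V_j$, or of $O_{j-1}$ when $j\ge2$, the segment in the direction of increasing $z$ stays in $\Omega_a$ up to $z=10j-2$. Apply (11) with $\theta=\beta/2$, and average over $t_1\in[10j-3,10j-2]$. This gives
$$\mathcal M(V_j)\le\tfrac4\beta\mathcal M(E_j)+\mathcal D(V_j\cup E_j),\qquad\mathcal M(O_{j-1})\le\tfrac4\beta\mathcal M(E_j)+\mathcal D(E_{j-1}\cup V_j\cup E_j).$$
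On the last floor, (11) with $t_1=10J'-2$ gives $\mathcal M(E_{J'})\le\mathcal D(E_{J'})$.

*Summation.* Since $\beta\ge8\cdot33^b$, for $j<J'$ we obtain
$$\mathcal M(E_j)\le\tfrac12\mathcal M(E_{j+1})+2\cdot33^b\Lambda^2\lambda\,\mathcal D(E_j\cup V_{j+1}\cup E_{j+1}).$$
Summing over $j$, and then adding the parts $V_j$, yields
$$\mathcal M(\Omega_a)\lesssim\Lambda^2\lambda\,\mathcal D(\Omega_a). \tag{13}$$

Now let $g(u,z,y')$ vanish on $A\cap D_a$. The Gibbs weight is $e^\Psi e^{y'/\gamma}$, and (13) applies to each slice with $y'\ge-\gamma/2$. For the region $y'<-\gamma/2$, apply (11) in $y'$ with $\theta=1/\gamma$, and average over $t_1\in[-\gamma/2,0]$. This bounds its contribution by four times that of the other slices, plus $4\gamma^2$ times the gradient integral.

Finally, the change from $y'$ to $y$ preserves volume. It changes squared gradients by a factor $\lesssim\lambda$, because $\gamma\|\nabla\Phi\|\lesssim\sqrt\lambda$. The escape constant is therefore $\lesssim\Lambda^2\lambda^2=Y/c_2$. It is at most $Y/M_0$ once $c_2$ is large.

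### D.3 Proof of (a)

Run the algorithm on $\mathcal I_J$ with independent uniform door centers, and regard its output as a final query. A feasible point has $y'/\gamma\le X/10$, and $\varepsilon/\eta\le X/10$. So a $(1,\varepsilon)$-optimal point satisfies
$$\beta(z+1)\ge\Psi\ge\beta(10J-2)-X/5\ge\beta(6J-6).$$
In particular it has $z\ge5J$.

Fix $j\le J/2$, and call $\{10j-4<z<10j\}$ *zone $j$*. For an integer $q$, stop the run just before its first query with $z\ge10j$ or its $(q+1)$st query in zone $j$, whichever comes first. Let $\mathcal A_j$ be the event that it stops for the first reason.

Compare with the instance $\mathcal I_j$ that has the same first $j-1$ doors. There every point with $z\ge10j$ is infeasible, so $\mathcal A_j$ has probability at most $1/10$.

At points with $z<10j$, the two instances can differ only in zone $j$, and only in two ways:

- $f^1$ differs, by $\lesssim1$, only if $\|u-u_j\|<4$;
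- $f^2$ and $f^3$ differ, by $\lesssim\varrho^2$, only if $\|u^1-u^1_j\|<2\varrho$.

For a fixed query and uniform $u_j$, these conditions have probability $\lesssim\Lambda^{-2b}$ and $\lesssim\varrho^2/\Lambda^2$ respectively. By (10), the mean responses differ with probability $\lesssim\varrho^2/\Lambda^2$, and their expected squared distance is $\lesssim\varrho^6/\Lambda^2$.

The run on $\mathcal I_j$ is independent of $u_j,\dots,u_{J-1}$. Consider the total variation distance between the two stopped runs, averaged over the doors. It is
$$\lesssim\min\Big\{\frac{q\varrho^2}{\Lambda^2},\ \sqrt{\frac{q\varrho^6}{\Lambda^2\sigma^2}}\Big\}.$$
The first bound follows by giving both runs the same noise and internal randomness. The second follows from the chain rule for relative entropy, with expectations taken under $\mathcal I_j$, and from the Pinsker and Jensen inequalities.

Choose $q=\lfloor c\,\Lambda^2\varrho^{-2}\max\{1,\sigma^2\varrho^{-4}\}\rfloor$, with $c=c(d)$ so small that this distance is at most $1/10$. Then $\mathcal A_j$ has probability at most $1/5$ on the random instance $\mathcal I_J$.

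A successful run reaches $z\ge10j$. So with probability at least $7/10$, the algorithm takes at least $q+1$ measurements in zone $j$. The zones are disjoint, so its expected total is at least
$$\frac7{10}\Big\lfloor\frac J2\Big\rfloor(q+1)\gtrsim\frac X\lambda\cdot\frac Y{\lambda^2}\cdot\frac X\lambda\Big(1+\frac{X^2\sigma^2}{\lambda^2}\Big).$$
Some choice of doors attains this average. Undoing the scaling proves (a).

### D.4 Proof of (b)

At $(0,10i-5,0)$ we have $f^1\le-1$ if $1\le i\le J'$, and $f^1\ge1/2$ if $i>J'$. A binary search with repeated measurements therefore finds $J'$ using $\tilde O(1+\sigma^2)$ measurements. The point $(0,10J'-2,0)$ is feasible and has value $f_1^*$. ∎

## Appendix E. Proof of Theorem 3

Apart from Lemma 4, the proof of safety and optimality in Theorem 1 uses only $k\ge\ln(20T/\delta)$. It suffices to prove Lemma 4 for the new $k$.

The unnormalized kernel is at most $(3/4)^p$ outside $\mathbb B(0,r/2)$ and at least $(15/16)^p$ on $\mathbb B(0,r/4)$. Hence
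$$\mathbb P\{\|c_t-x_t\|>r/2\}\le4^d(4/5)^p\le\delta/(20T).$$

Now let $x\in D$ and $\|c-x\|\le r/2$. Put $z=x-\frac r2v$, with $v$ from Assumption 3. Then $z\in\mathbb B(c,r)$. If $f^i(x)\ge-\rho$, then $f^i(z)\le-\kappa r/2+Mr^2/8$. Otherwise $f^i(z)\le-\rho+Lr/2$. Assumption 3 at a boundary point of $D$ shows that $\kappa\le L$. So (7) gives $s(z)\ge\kappa r/4$.

For $y\in D\cap\mathbb B(c,r)$ and $\theta\in[0,1]$, let $y_\theta=y+\theta(z-y)$. By smoothness and (7), for $i\ge1$,
$$f^i(y_\theta)\le(1-\theta)f^i(y)+\theta f^i(z)+2\theta Mr^2\le-\theta\kappa r/8 .$$
Take $\theta=8\alpha/(\kappa r)\le1/p$. Then $y_\theta\in D_\alpha$ and $f^0(y_\theta)\le f^0(y)+16L\alpha/\kappa$. Choosing $x=c=y$ to be a minimizer on $D$ proves the bound on $f^*_\alpha$.

By concavity of $1-\|u\|^2/r^2$, we have $\phi(y_\theta-c)\ge(1-\theta)^p\phi(y-c)$. The map $y\mapsto y_\theta$ has Jacobian $(1-\theta)^d$, and $(1-\theta)^{p+d}\ge1/16$. With (5), this gives
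$$Z_-(c)\le16\cdot3^{-k}e^{16L\alpha/(\kappa\eta)}\int_{D_\alpha}\phi(y-c)e^{-f^0(y)/\eta}dy\le\frac{16\delta}{500T}\cdot\frac43Z(c)\le\frac\delta{20T}Z(c).$$
Hence $\mathbb E\chi(c_t)\le\delta/(10T)$.

In the stated limit, $k,p=\tilde O(1)$, $\tau=\tilde\Theta(\varepsilon)$ and $r=\tilde\Theta(\sqrt\varepsilon)$. So (7) holds for small $\varepsilon$. Moreover $T=\tilde O(\mathsf C/\varepsilon^2)$ and $n=\tilde O(1/\varepsilon^2)$, which gives the bound on $N$. ∎

## Appendix F. Proof of Proposition 1

Let $g$ vanish on $A\cap D_a$, and let $\varphi_t$ be the flow of $v$. Since $\varphi_t(D_a)\subset D_a$, the integral of $g^2e^{-h/\eta}$ over $\varphi_t(D_a)$ is largest at $t=0$. Differentiating there gives $\int_{D_a}\operatorname{div}(g^2e^{-h/\eta}v)\le0$.

Outside $A$ we have $\operatorname{div}v-\langle\nabla h,v\rangle/\eta\ge\gamma_0/(2\eta)$. Therefore
$$\frac{\gamma_0}{2\eta}\int_{D_a}g^2e^{-h/\eta}\le2v_0\int_{D_a}|g|\,\|\nabla g\|\,e^{-h/\eta}.$$
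By the Cauchy–Schwarz inequality, (1) holds for $h$ with constant $(4v_0\eta/\gamma_0)^2$. Replacing $h$ by $f^0$ costs a factor of at most $e^2$. ∎
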